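# Differentially Private Online Next-Token Prediction Without a Query Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prediction protects the training data of a language model by releasing sampled tokens in place of the model. Its main drawback is a budget on the number of tokens. We remove this budget in the online setting, where each user reveals the true next tokens and the model keeps learning. Our protocol, Restarted Geometric Ensembles (ReGEn), uses any online learner as a black box and makes the replies to all other users $(\epsilon,\delta)$-differentially private in each user's session of $\ell$ tokens. If the learner has worst-case log-loss regret $R$, ReGEn has expected regret $\tilde O((R+\ell)^2/\epsilon^2)$ against each fixed comparator and makes $\tilde O(1/\epsilon^2)$ forward passes per token. The hidden factors are polylogarithmic in the number of tokens, the vocabulary size and $1/\delta$. The text may be adversarial, and the ensemble may disagree without limit.

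We also prove two lower bounds, for single-token sessions and small $\delta$. When the learner's guarantee is only required on random sub-streams of a source, ReGEn is minimax optimal up to logarithmic factors: an average regret of $n^{-\gamma}$ after $n$ users becomes $(\epsilon^2T)^{-\gamma/(2-\gamma)}$ after $T$ users. Finally, there is a source on which ReGEn has polylogarithmic regret for constant $\epsilon$, while every protocol that publishes private models has linear regret.

## 1 Introduction

Language models in autocompletion tools improve by learning from what their users type. They can also memorize that text and repeat it to others (Carlini et al., 2021). Differential Privacy (DP) (Dwork et al., 2006) limits this risk. It is usually enforced during training (Abadi et al., 2016), so that the model itself can be published.

An adversary who uses an API, however, sees only sampled tokens. Flemings et al. (2024a) exploit this in PMixED. They train an ensemble of teachers on disjoint data, mix a few of them with a public model at each query, and obtain privacy from the randomness of sampling. They single out the query budget as perhaps the main limitation of the method, and they leave inference latency to future work.

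For a fixed corpus, some budget is unavoidable in general (Bun et al., 2014). A deployed model has one more resource, because each user goes on to type the true next token. We therefore ask whether a private predictor can serve users forever and track the perplexity of an arbitrary non-private learner.

Fresh data alone gives a weak answer. Charging all $T$ tokens equally calls for about $\sqrt T/\epsilon$ teachers. Each must learn separately, so the resulting regret bound exceeds $\sqrt T$ even for a learner with constant regret. Charging only for disagreement does not settle the question either, since equally good models can disagree forever.

Our key observation is that **disagreement pays for the privacy it consumes**. The normalized geometric mean of the teachers has smaller log-loss than the average teacher. The saving is at least their Hellinger disagreement, whichever token comes next. Roughly, $N$ teachers can absorb $\epsilon^2N^2$ units of disagreement before their data must be discarded, and by then they have saved that much loss. Retraining them costs about $NR$. With $N\approx R/\epsilon^2$, every restart has been paid for before it happens.

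Our contributions are the following.

1. We introduce ReGEn and prove that it is private for every learner and every adaptive adversary (Theorem 5.1). It evaluates only $\tilde O(1/\epsilon^2)$ models per token.
2. For a learner with worst-case regret $R$, we prove expected regret $\tilde O((R+\ell)^2/\epsilon^2)$ against each fixed comparator. The guarantee extends to infinite streams (Theorem 6.1 and Corollary 6.1).
3. For single-token sessions and $\delta\le\epsilon/\sqrt T$, we determine the minimax private regret, up to logarithmic factors, from the learner's regret on random sub-streams (Theorem 7.1). In this setting the quadratic loss is necessary.
4. For $\delta\le1/(100T)$, we give a source on which private prediction has regret $\tilde O(1/\epsilon^2)$ and private training has regret $\Omega(T)$ (Theorem 7.2).

## 2 Related Works

Private prediction was formalized by Dwork and Feldman (2018). Most protocols follow sample-and-aggregate (Nissim et al., 2007) and PATE (Papernot et al., 2017). For text, Amin et al. (2024) sample from averaged clipped logits, and Cohen et al. (2023) coordinate the teachers' samples. SubMix (Ginart et al., 2022) and AdaPMixED (Flemings et al., 2024b) charge less when teachers agree, under relaxed or data-dependent guarantees. Mirzadehsarcheshmeh and Khandani (2026) do so under PAC privacy. All of these spend the privacy of a fixed corpus.

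Long query streams are better understood for classification. Naor et al. (2023) answer unboundedly many i.i.d. queries for realizable problems, and Yan (2026) obtains polylogarithmic dependence on the number of oblivious queries.

The closest work to ours is Kaplan et al. (2023). They deal examples at random to copies of an online classifier and turn a mistake bound $d$ into a private mistake bound $\tilde O(d^2/\epsilon^2)$; see also Sanyal (2026). We borrow their privacy model and their random dealing. A mistake bound can afford to lose a multiplicative factor. Under log-loss even the best model may lose $\Theta(T)$, so any such factor gives linear regret, and the disagreement of the copies is no longer bounded.

Private online learning with published models has polylogarithmic regret for strongly convex losses (Smith and Thakurta, 2013) and has been studied for finite sets of experts (Asi et al., 2023; Li and Ye, 2026). These algorithms are built for their loss or their class. Afzali et al. (2026) give a black-box reduction to private training when the whole distribution of the records is learnable. Theorem 7.2 shows that learnability of the next token alone does not suffice for one.

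Several of our ingredients are known. The log-loss identity for geometric pools appears in Heskes (1998). Our teacher weights adapt FriendlyCore (Tsfadia et al., 2022) to a growing random graph. Our teachers use fixed share (Herbster and Warmuth, 1998) with dyadic restarts (Hazan and Seshadhri, 2009; Daniely et al., 2015). Our lower bounds use the fingerprinting identity (Dwork et al., 2015; Bun et al., 2017).

## 3 Preliminaries

### 3.1 Online Next-Token Prediction Task

Let $V$ be a finite vocabulary with $|V|\ge2$. Users $t=1,\dots,T$ arrive in turn, where $T\ge3$, and each holds a *session* of $\ell$ steps. In a step, the user sends a context $x$, the protocol replies with a token $\hat y$ drawn from a distribution $q$, and the user reveals the true token $y$.

Each step also carries a benchmark probability $h\in(0,1]$, which the protocol does not see. Typically $h=h^*(y\mid x)$ for a fixed model $h^*$. The *regret* is

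$$\mathrm{Reg}=\sum_{\text{steps}}\ln\frac{h}{q(y)}.$$

Thus $\mathrm{Reg}/(T\ell)$ is the logarithm of the ratio between the protocol's perplexity and the benchmark's. Contexts, true tokens and benchmarks may depend on all replies so far, but not otherwise on the protocol's coins.

A *learner* is a deterministic map from a list of sessions to a language model. It may start from a public model, and a randomized learner may be given a fixed seed. Its regret on a list is obtained by predicting each session with the model learned from the earlier sessions in that list. A *window* of a list is a run of consecutive entries.

We use the divergences

$$H^2(p,p')=1-\sum_y\sqrt{p(y)p'(y)}=\tfrac12\|\sqrt p-\sqrt{p'}\|_2^2,\qquad \chi^2(p\|p')=\sum_y\frac{(p(y)-p'(y))^2}{p'(y)}.$$

### 3.2 Differential Privacy

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Random variables $X,X'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[X\in E]\le e^\epsilon\Pr[X'\in E]+\delta$ for every event $E$, and likewise with $X$ and $X'$ exchanged.

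**Theorem 3.1** (AboveThreshold; Dwork and Roth, 2014, Theorem 3.23). *Let $a,a'\in\mathbb R^n$ satisfy $\|a-a'\|_\infty\le\Delta$. Draw $\nu_0\sim\mathrm{Lap}(2\Delta/\epsilon_0)$ and $\nu_1,\dots,\nu_n\sim\mathrm{Lap}(4\Delta/\epsilon_0)$ independently. Let $\tau(a)$ be the first $i$ at which $a_i+\nu_i-\nu_0$ reaches a fixed threshold, or $\infty$ if there is none. Then $\Pr[\tau(a)=i]\le e^{\epsilon_0}\Pr[\tau(a')=i]$ for all $i\in[n]\cup\{\infty\}$.*

### 3.3 Private Training vs. Private Prediction

A *private training protocol* publishes a model before each session and predicts with it. The sequences of models published on two streams that differ in one session must be $(\epsilon,\delta)$-indistinguishable.

A prediction protocol releases only replies. The replies to a user necessarily depend on that user's contexts, so the guarantee concerns what everyone else sees.

**Definition 3.1** (Private prediction, after Kaplan et al., 2023). An adversary plays the users adaptively and sees their replies. In at most one session of its choice, the *challenge*, it instead supplies two candidate users. Candidate $b\in\{0,1\}$ holds that session, and its replies are hidden from the adversary. A protocol is an *$(\epsilon,\delta)$-private prediction protocol* if, for every adversary, the views for $b=0$ and $b=1$ are $(\epsilon,\delta)$-indistinguishable.

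## 4 ReGEn: A Protocol for Private Online Next-Token Prediction

ReGEn takes a learner and a claimed regret bound $R\ge0$. Privacy will hold even if the claim is false. For a sufficiently large absolute constant $C$, set

$$L=\ln\frac{100\,T\ell|V|}{\delta},\qquad k=2\lceil L/2\rceil,\qquad \bar R=4L(R+2\ell L),$$

$$P=\lceil CL^5/\epsilon^2\rceil,\qquad N=\lceil 60000\,P\bar R\rceil,\qquad M=N^2/600.$$

There will be $N$ teachers. At each step, $k$ of them are mixed and $P$ pairs are compared.

### 4.1 Geometric Mixing

Let $(p_a)$ be a finite family of positive distributions on $V$. For a tuple $I=(I_1,\dots,I_k)$ of indices, put

$$\tilde g_I(y)=\prod_{l=1}^k p_{I_l}(y)^{1/k},\qquad Z_I=\sum_y\tilde g_I(y),\qquad g_I=\tilde g_I/Z_I.$$

For a distribution $\omega$ on the indices, define the *mixture* and its *disagreement* by

$$Q_\omega=\mathbb E_{I\sim\omega^k}[g_I],\qquad D(\omega)=\sum_{a,b}\omega_a\omega_bH^2(p_a,p_b).$$

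Sampling from $Q_\omega$ takes $k$ evaluations: draw $I$, and then sample from $g_I$.

**Lemma 4.1** (Disagreement lowers the loss). *For every $y\in V$,*

$$\ln\frac1{Q_\omega(y)}\le\sum_a\omega_a\ln\frac1{p_a(y)}-D(\omega).$$

*Proof.* By Jensen's inequality, the left side is at most $\sum_a\omega_a\ln(1/p_a(y))+\mathbb E\ln Z_I$. Since $k$ is even, the AM–GM inequality gives

$$\tilde g_I\le\frac2k\sum_{l=1}^{k/2}\sqrt{p_{I_{2l-1}}p_{I_{2l}}}.$$

Hence $\mathbb E\ln Z_I\le\mathbb EZ_I-1\le-D(\omega)$. ∎

An arithmetic mixture lacks this property. It saves nothing when the teachers agree on the true token, although its samples reveal their disagreement on the other tokens.

The next lemma shows that the effect of changing $\omega$ is also governed by Hellinger distances.

**Lemma 4.2** (Disagreement bounds the leakage). *Suppose that $p_a(y)\ge e^{-k}$ for all $a,y$, and that $\|\omega-\omega'\|_1\le\sigma\le1/(20k)$. Let $q=Q_\omega$ and $q'=Q_{\omega'}$. For any distribution $p_*$, put $u_a=H^2(p_a,p_*)$. Then $|q/q'-1|\le14k\sigma$ pointwise, and*

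$$\chi^2(q\|q')\le900k^2\sigma\Big(\sum_a|\omega_a-\omega'_a|u_a+k\sigma\sum_a(\omega_a+\omega'_a)u_a\Big).$$

*Proof.* Let $q_l$ be the mean of $g_I$ when the first $l$ indices are drawn from $\omega$ and the rest from $\omega'$. Then $q_0=q'$ and $q_k=q$. Write $\Delta=\omega-\omega'$, and let $I[a]$ be $I$ with its $l$-th index replaced by $a$. Since $\sum_a\Delta_a=0$,

$$q_l-q_{l-1}=\sum_a\Delta_a\,\mathbb E[g_{I[a]}-g_I],\tag{1}$$

where $I$ has the law that defines $q_{l-1}$.

Replacing one index multiplies $\tilde g_I(y)$ by a factor in $[1/e,e]$, so $g_{I[a]}\le e^2g_I$. By (1), $|q_l-q_{l-1}|\le7\sigma q_{l-1}$. It follows that $q_l\le2q'$ for every $l$, and that $|q-q'|\le14k\sigma q'$.

For the second claim, note that $\sqrt{\tilde g_I(y)}$ lies between the smallest and largest of the numbers $\sqrt{p_{I_j}(y)}$. Also, normalizing a vector at most doubles its distance to a unit vector. Therefore

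$$\|\sqrt{g_I}-\sqrt{p_*}\|_2^2\le4\|\sqrt{\tilde g_I}-\sqrt{p_*}\|_2^2\le8\sum_ju_{I_j}.$$

Using $g_{I[a]}\le e^2g_I$ and the triangle inequality, we get

$$\chi^2(g_{I[a]}\|g_I)\le(1+e)^2\|\sqrt{g_{I[a]}}-\sqrt{g_I}\|_2^2\le224\Big(u_a+2\sum_ju_{I_j}\Big).\tag{2}$$

Apply Cauchy–Schwarz over $a$ in (1). Then use $1/q'\le2/q_{l-1}$ and the joint convexity of $\chi^2$:

$$\sum_y\frac{(q_l(y)-q_{l-1}(y))^2}{q'(y)}\le2\sigma\sum_a|\Delta_a|\,\mathbb E\,\chi^2(g_{I[a]}\|g_I).$$

Finally, $\chi^2(q\|q')$ is at most $k$ times the sum of the left sides over $l$. Substituting (2) and $\mathbb E\sum_ju_{I_j}\le k\sum_a(\omega_a+\omega'_a)u_a$ finishes the proof. ∎

### 4.2 Training the Teachers

The weights of the teachers will change over time, so each teacher needs small regret on every window of its data.

A teacher runs $K=\lfloor\log_2T\rfloor+1\le2L$ copies of the learner. Copy $i\in\{0,\dots,K-1\}$ is reset after every $2^i$ sessions given to this teacher. We call each complete run of $2^i$ sessions a *block*. Each copy's prediction $f_i$ is smoothed to

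$$\tilde f_i=\Big(1-\frac1{T\ell}\Big)f_i+\frac1{T\ell|V|}.$$

The teacher predicts $\sum_i\pi_i\tilde f_i$, where $\pi$ is initially uniform. All its probabilities are at least $e^{-L}\ge e^{-k}$.

When given a session, the teacher computes the geometric mean $\Lambda_i$ of $\tilde f_i(y\mid x)$ over the $\ell$ steps and sets

$$\pi_i\leftarrow\Big(1-\frac1T\Big)\frac{\pi_i\Lambda_i}{\sum_j\pi_j\Lambda_j}+\frac1{TK}.$$

It then passes the session to its copies.

**Lemma 4.3.** *If the learner has regret at most $R$ on every block, then the teacher's predictions have regret at most $\bar R$ on every window of its sessions.*

*Proof.* The geometric mean is concave, so the teacher's likelihood of a session is at least $(\sum_j\pi_j\Lambda_j)^\ell$. Consider a block of copy $i$. At its start $\pi_i\ge1/(TK)$, and at its end $\pi_i\le1$. Multiplying the updates over the block gives

$$\prod\Big(\sum_j\pi_j\Lambda_j\Big)\ge\frac{(1-1/T)^T}{TK}\prod\Lambda_i\ge\frac1{4TK}\prod\Lambda_i.$$

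Smoothing costs at most $\ln4$ on the block. The teacher's regret there is thus at most $R+\ell\ln(16TK)\le R+2\ell L$. Every window is a disjoint union of at most $2K\le4L$ blocks. ∎

### 4.3 Differentially Private Prediction Protocol

If $N>T$, ReGEn replies with uniform tokens. This is perfectly private and has regret at most $T\ell\ln|V|\le N\bar R$. From now on we assume $N\le T$.

> **Algorithm 1: ReGEn**
>
> An *epoch* begins with $N$ untrained teachers, an empty simple graph on $[N]$, and a fresh $\nu_0\sim\mathrm{Lap}(8N/\epsilon)$. For each session $t$:
>
> 1. **Weigh.** Set $w_j=\max\{0,\,1-3\deg(j)/N\}$, $W=\sum_jw_j$ and $\omega=w/W$. These stay fixed during the session.
> 2. **Reply and compare.** At each step, let $p_j$ denote the distribution of teacher $j$ on the current context. Reply with $\hat y\sim Q_\omega$. Then, $P$ times, draw independent uniform $i,j\in[N]$ and $U\in[0,1]$, and add the edge $\{i,j\}$ if $U<H^2(p_i,p_j)$.
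> 3. **Learn.** After the session, draw a uniform $J_t\in[N]$ and give the session to teacher $J_t$.
> 4. **Restart.** Draw $\nu_t\sim\mathrm{Lap}(16N/\epsilon)$ and clip $\nu_t-\nu_0$ to $[-M,M]$. If this value plus the number of edges is at least $2M$, discard the whole state and begin a new epoch.

Teachers of weight zero continue to learn and to be compared. Each step takes at most $(k+2P)K=O(L^6/\epsilon^2)$ forward passes, and each session updates $K=O(L)$ copies of the learner.

A session adds at most $\ell P\le N$ edges, and $2N\le M$. This gives three facts.

* **(F1)** Every session starts with fewer than $3M$ edges.
* **(F2)** At a restart, the number of edges lies in $[M,4M]$.
* **(F3)** Any graph with at most $4M$ edges has $N\ge W\ge N-24M/N\ge N/2$.

## 5 Privacy Analysis

A session changes one teacher and a few edges. We show that this moves $\omega$ by $O(1/N)$, and that the teachers who still have weight have stayed close to one another. Lemma 4.2 then bounds the leakage over the whole epoch, however long it lasts.

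**Theorem 5.1.** *For every learner and every $R\ge0$, ReGEn is an $(\epsilon,\delta)$-private prediction protocol.*

*Proof.* We may fix the adversary's coins.

**Step 1: Removing the clipping.** There are at most $2T+1$ Laplace variables. Each exceeds $M/2$ in absolute value with probability at most $e^{-\epsilon N/19200}\le e^{-L}$. So clipping has no effect except with probability $\delta/50$. We analyze the unclipped protocol, letting it reply uniformly if $W=0$. In that protocol, (F1) fails with probability at most $\delta/50$.

**Step 2: The likelihood ratio.** The replies within a session depend only on its contexts, the teachers and weights at its start, and fresh coins. We may therefore play both challenge candidates against that state, record the two resulting sessions, and use session $b$ for the comparisons and for learning.

Extend the adversary's view by these two sessions, all comparison coins $(i,j,U)$, the indices $J_t$, and the restart times. An extended view and a value of $b$ determine all teachers and graphs. Each extended view thus defines *run 0* and *run 1*. Primes refer to run 1.

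The density of an extended view is a product of three factors:

* a factor that does not depend on $b$;
* the probabilities $Q_\omega(\hat y)$ of the visible replies;
* for each epoch, the probability over its Laplace variables of the observed restart decisions, given its sequence of edge counts.

The runs have identical states before the challenge and after the epoch containing it. Let $j^*$ be the teacher given the challenge session. All other teachers are identical in the two runs. The graphs can therefore differ only on edges at $j^*$ and on the at most $\ell P\le N$ pairs compared during the challenge. In particular, the edge counts differ by at most $2N$.

By Theorem 3.1, the ratio of the densities under $b=0$ and $b=1$ is at most $e^{\epsilon/2+X}$, where

$$X=\sum\ln\frac{q(\hat y)}{q'(\hat y)}.$$

The sum is over the steps that follow the challenge session within its epoch. We now bound $X$ under $b=0$, and all sums below range over such steps.

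**Step 3: Non-adjacent teachers are close.** Let $B=LN^2/P$, and note that $B\ge\ell$. Fix a run and two distinct teachers $i,j$. Given the past and the current context, a step fails to join them with probability

$$\big(1-2H^2(p_i,p_j)/N^2\big)^P\le\exp\big(-2PH^2(p_i,p_j)/N^2\big).$$

This holds in either run, because both use the same fresh comparison coins. Hence

$$\mathbf 1[i,j\text{ not adjacent}]\cdot\exp\Big(\frac{2P}{N^2}\sum H^2(p_i,p_j)\Big)$$

is a nonnegative supermartingale that starts at most at 1. Apply Ville's inequality and a union bound over pairs and runs. Except with probability $N^2e^{-2L}\le\delta/4$, at all times,

$$\sum H^2(p_i,p_j)\le B\quad\text{for every non-adjacent pair in either run}.\tag{3}$$

Call a session after the challenge, in the same epoch, *safe* if (3) and run 0's (F1) have held at the start of every such session up to and including it. Safety is determined before the session begins. In a safe session, (F3) applies to both runs.

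**Step 4: The weights are close.** Form a pool of $N+1$ teachers from the $N-1$ common teachers and the two versions of $j^*$. Each version has weight zero in the other run.

Let $m_j$ count the pairs compared during the challenge that contain $j$, so that $\sum_jm_j\le2N$. Put $v_j=3(1+m_j)/N$ for a common teacher, and $v_a=1$ for each version of $j^*$. Then $|w_a-w'_a|\le v_a$ and $|W-W'|\le\sum_av_a\le11$. In every safe session,

$$|\omega_a-\omega'_a|\le\sigma_a:=\frac{2v_a}N+\frac{44}{N^2},\qquad\sum_a\sigma_a\le\sigma:=\frac{70}N.\tag{4}$$

The numbers $\sigma_a$ do not depend on time.

**Step 5: The total leakage is small.** Call a pool member *live* in a session if it has positive weight in at least one run. Degrees only grow, so a member that stops being live is never live again in this epoch.

Let $a$ and $a'$ be live in a safe session. Each has degree below $N/3$ in a run where its weight is positive. So some other common teacher is adjacent to neither of them, in those respective runs. The quantity $(\sum H^2)^{1/2}$ is a Euclidean distance. By (3) and the triangle inequality, the sum through the end of this session satisfies

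$$\sum H^2(p_a,p_{a'})\le4B+\ell\le5B.$$

Choose a member $*$ that is live in the last safe session, and hence in all earlier ones. Put $u_a=H^2(p_a,p_*)$ at each step. For every $a$, the sum of $u_a$ over the safe steps in which $a$ is live is at most $5B$. Members that are not live have $\omega_a=\omega'_a=0$. By (4) and $\omega_a,\omega'_a\le2/N$,

$$\sum_{\text{safe steps}}\sum_a|\omega_a-\omega'_a|u_a\le5\sigma B,\qquad\sum_{\text{safe steps}}\sum_a(\omega_a+\omega'_a)u_a\le20B.$$

Lemma 4.2 holds for every $p_*$, so choosing $*$ in hindsight is legitimate. For large $C$ it gives, on every extended view,

$$\sum_{\text{safe steps}}\chi^2(q\|q')\le22500\,k^3\sigma^2B=O(L^4/P)\le\frac{\epsilon^2}{100L}.\tag{5}$$

It also gives $|q/q'-1|\le14k\sigma\le\epsilon/(5L)$ at each safe step.

**Step 6: The tail bound.** Let $\lambda=4L/\epsilon$, so that $\lambda+1\le5L/\epsilon$. At a safe step put $z=q/q'-1$. Then $\mathbb E_{q'}z=0$ and $(\lambda+1)|z|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

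$$\mathbb E_{\hat y\sim q}\Big(\frac{q(\hat y)}{q'(\hat y)}\Big)^\lambda=\mathbb E_{q'}(1+z)^{\lambda+1}\le\exp\big((\lambda+1)^2\chi^2(q\|q')\big).$$

Let $X_{\rm safe}$ be the part of $X$ from safe steps. The process $\exp(\lambda X_{\rm safe}-(\lambda+1)^2\sum\chi^2)$, with both sums taken over the safe steps so far, is a supermartingale. By (5),

$$\Pr[X_{\rm safe}>\epsilon/2]\le e^{L/4-2L}\le\delta/4.$$

By Steps 1 and 3, $X=X_{\rm safe}$ except with probability $\delta/50+\delta/4$. So the density ratio exceeds $e^\epsilon$ with probability at most $\delta/50+\delta/2$. Restoring the clipping adds at most $(1+e^\epsilon)\delta/50$, and the total is below $\delta$. Exchanging the two candidates gives the other direction. ∎

## 6 Regret Analysis

We first show that an epoch cannot end until the mixture has saved enough loss. Some care is needed, because edges between teachers of small weight bring a restart closer while saving little.

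**Lemma 6.1.** *Let $S$ be the number of restarts. Then*

$$\mathbb E\sum_{\text{steps}}D(\omega)\ge\frac{N^2}{28800P}\,\mathbb ES.$$

*Proof.* Call a teacher *heavy* if its degree is below $N/6$, and *light* otherwise. Call an edge *paid* if both endpoints were heavy at the start of the session in which it was added.

A teacher that is heavy at the start of a session has $\omega_j\ge1/(2N)$. Given the past and the context, the expected number of paid edges added in a step is therefore at most

$$\frac P{N^2}\sum_{i,j\text{ heavy}}H^2(p_i,p_j)\le4P\,D(\omega).$$

It remains to show that every completed epoch has at least $M/12=N^2/7200$ paid edges. At the end of such an epoch, let $r$ be the number of light teachers and $e_0$ the number of edges between heavy teachers. All $e_0$ of these edges are paid. By (F2), $rN/6\le8M$, so $r\le N/12$.

Consider a light teacher at the end of the session in which it became light. It had at least $N/6$ edges then, all added in sessions that it began as a heavy teacher. At least $N/6-r\ge N/12$ of them lead to teachers that stay heavy throughout the epoch. These edges are paid, and they are distinct for distinct light teachers.

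There are thus at least $e_0+rN/12$ paid edges. The total number of edges is at most $e_0+rN$, and it is at least $M$ by (F2). ∎

**Theorem 6.1.** *Consider any adaptive users. Let $\beta$ be the probability that the learner has regret greater than $R$ on some block during the run. Then ReGEn satisfies*

$$\mathbb E\,\mathrm{Reg}\le2N\bar R+2T\ell L\beta=O\Big(\frac{L^7(R+\ell L)^2}{\epsilon^2}\Big)+2T\ell L\beta.$$

*The same bound holds for the first $t$ sessions, for each fixed $t\le T$.*

*Proof.* Let $r_{j,t}\le\ell L$ be the regret of teacher $j$'s predictions on session $t$, whether or not it is given that session. By Lemma 4.1,

$$\mathrm{Reg}\le\sum_t\sum_j\omega_{j,t}r_{j,t}-\sum_{\text{steps}}D(\omega).$$

The index $J_t$ is uniform and is drawn after session $t$. So the first term has the same expectation as

$$Y=N\sum_t\omega_{J_t,t}\,r_{J_t,t}.$$

Within an epoch, $w_{j,t}\in[0,1]$ is nonincreasing, and $1/W_t\le2/N$ is nondecreasing. In the representation

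$$\omega_{j,t}=\int_0^1\!\!\int_0^{2/N}\mathbf 1[w_{j,t}>a]\,\mathbf 1[1/W_t>c]\,dc\,da,$$

the integrand is therefore the indicator of an interval of sessions.

Suppose that no block has regret above $R$. Lemma 4.3 then gives $\sum_{t:J_t=j}\omega_{j,t}r_{j,t}\le2\bar R/N$ for each teacher in each epoch, so $Y\le2N\bar R(S+1)$. In every case, $Y\le2T\ell L$. By Lemma 6.1,

$$\mathbb E\,\mathrm{Reg}\le2N\bar R+2T\ell L\beta+\Big(2N\bar R-\frac{N^2}{28800P}\Big)\mathbb ES.$$

The last coefficient is negative because $N\ge60000P\bar R$. This argument and that of Lemma 6.1 apply unchanged to the first $t$ sessions. ∎

**Corollary 6.1** (No query budget). *Let $\mathcal H$ be a class of language models. Suppose that the learner has regret at most $R(t)$ against every $h^*\in\mathcal H$ on every list of at most $t$ sessions, where $R(\cdot)$ is nondecreasing. Then there is an $(\epsilon,\delta)$-private prediction protocol for infinite streams whose expected regret after $t$ sessions, against each fixed $h^*\in\mathcal H$, is at most*

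$$\frac{(R(4t)+\ell)^2}{\epsilon^2}\,\mathrm{polylog}\frac{t\ell|V|}\delta.$$

*Proof.* Run ReGEn afresh on consecutive stretches of $2^i$ sessions, for $i=2,3,\dots$, with parameters $R(2^i)$ and $\delta/2^i$. Theorem 6.1 applies with $\beta=0$. The first $t$ sessions meet $O(\log(2t))$ stretches, each of length at most $4t$.

For privacy, split any event according to the stretch containing the challenge. An adversary against one stretch can simulate the others itself. Apply Theorem 5.1 to each part, and sum the additive terms $\delta/2^i$. ∎

## 7 Optimality and Comparison With Private Training

In this section $\ell=1$. Theorem 6.1 only needs the learner to do well on the randomly chosen data that it actually receives. We now make that assumption explicit.

**Definition 7.1** (Regret curve). A *source* is a random sequence $(x_t,y_t,h_t)_{t\le T}$ drawn in advance. A learner has *regret curve* $R(\cdot)$ on the source if the following holds for every $N\in[T]$. Deal the sessions independently and uniformly into $N$ sub-streams. With probability at least $1-1/T$, the learner run from scratch on any window of any sub-stream has regret at most $R(T/N)$.

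**Theorem 7.1.** *Let $R:[1,T]\to[8\ln T,\infty)$ be nondecreasing, with $R(n)/n$ nonincreasing. Put*

$$\Gamma=\max_{1\le n\le T}\ \min\Big\{\frac TnR(n),\ \frac{R(n)^2}{\epsilon^2},\ T\Big\}.$$

*(a) For every learner, there is an $(\epsilon,\delta)$-private prediction protocol with expected regret $O(L^9\Gamma)$ on every source on which the learner has curve $R$.*

*(b) Let $\delta\le\epsilon/\sqrt T$. There is a source with $|V|=2$, and a learner with curve $R$ on it, such that every $(\epsilon,\delta)$-private prediction protocol has expected regret $\Omega(\Gamma/\ln^4T)$.*

For a constant curve, $\Gamma=\min\{R^2/\epsilon^2,T\}$. For $R(n)=8n^{1-\gamma}\ln T$, with $\gamma\in(0,1]$ and $\epsilon^2T\ge1$, the minimax regret per token is

$$\tilde\Theta\big((\epsilon^2T)^{-\gamma/(2-\gamma)}\big).$$

**Theorem 7.2.** *Let $\delta\le1/(100T)$. There is a source with $|V|=2$ on which ReGEn, run with a suitable learner, has expected regret $O(L^{11}/\epsilon^2)$, while every $(\epsilon,\delta)$-private training protocol has expected regret at least $T/50$.*

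Both lower bounds allow the protocol to know the law of the source and to use unlimited computation.

### 7.1 A Family of Hard Sources

Let $V=\{-1,1\}$. Fix a real $n\ge1$, a signal $s\in(0,1/2]$ and an integer $d\ge1$. Draw $\theta_{t,c}$ uniformly from $[-1,1]$ for each $t\in[T]$ and $c\in[d]$. These draws, and the following ones given $\theta$, are independent.

* With probability $1/n$, session $i$ carries a *hint* $u_i=(u_{i,t,c})_{t>i,\,c\in[d]}$. Its entries are signs with means $\theta_{t,c}$.
* The context $x_t$ consists of $t$, a uniform $c_t\in[d]$, and the hint of session $t$ if it has one.
* The true token $y_t$ has mean $s\theta_{t,c_t}$, and $h_t=(1+s\theta_{t,c_t}y_t)/2$.

The *averaging learner* predicts a token with mean $s\hat\theta_t$. Here $\hat\theta_t$ is the average of $u_{i,t,c_t}$ over the hints it has seen, or $0$ if it has seen none.

**Lemma 7.1.** *For an absolute constant $C_0\ge1$, the averaging learner has regret curve*

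$$x\mapsto4\ln T+C_0s^2\min\{n,x\}\ln^2T.$$

*Proof.* Condition on the dealing and on which sessions carry hints. Fix a window, and let $m_t$ count its hints before session $t$. The learner's regrets $r_t$ on this window are independent. Moreover $\mathbb E(\hat\theta_t-\theta_{t,c_t})^2\le2/(3\max\{1,m_t\})$, so

$$\mathbb Ee^{r_t}=1+\mathbb E\frac{s^2(\hat\theta_t-\theta_{t,c_t})^2}{1-s^2\hat\theta_t^2}\le\exp\frac{s^2}{\max\{1,m_t\}}.$$

There are at most $T^2$ windows. By Markov's inequality, except with probability $1/(3T)$, each has regret at most

$$\ln(3T^3)+s^2\sum_t\frac1{\max\{1,m_t\}}.$$

Except with probability $1/(3T)$, no sub-stream has $\lceil n\ln(3T^2)\rceil$ consecutive sessions without a hint. The sum is then $O(n\ln^2T)$. By a Chernoff bound, except with probability $1/(3T)$, every sub-stream has length $O((T/N)\ln T)$, which also bounds the sum. Finally, $\ln(3T^3)\le4\ln T$. ∎

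**Lemma 7.2.** *Every private training protocol satisfies*

$$\mathbb E\,\mathrm{Reg}\ge\frac{s^2T}6-\frac{sT}n\Big(\epsilon\sqrt{T/d}+2\delta T\Big).$$

*When $d=1$, so does every private prediction protocol.*

*Proof.* For a training protocol, let $\mu_{t,c}\in[-1,1]$ be the mean token of the $t$-th model on the context $x_t$ with $c_t$ replaced by $c$. For a prediction protocol, let $\mu_{t,1}=\hat y_t$.

Pinsker's inequality gives $\mathbb E\ln(2h_t)\ge s^2/6$. Also $\ln(2q(y_t))\le2q(y_t)-1$, which equals $y_t$ times the mean of $q$. Since $c_t$ is independent of the earlier sessions,

$$\mathbb E\,\mathrm{Reg}\ge\frac{s^2T}6-\frac sd\sum_{t,c}\mathbb E[\mu_{t,c}\theta_{t,c}].\tag{6}$$

Condition on the set $A$ of sessions with hints. The variable $\mu_{t,c}$ depends on $\theta_{t,c}$ only through the signs $u_{i,t,c}$ with $i\in A$ and $i<t$. Put $g(\vartheta)=\mathbb E[\mu_{t,c}\mid\theta_{t,c}=\vartheta]$. Differentiating the likelihood of these signs gives

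$$(1-\vartheta^2)g'(\vartheta)=\mathbb E\Big[\mu_{t,c}\sum_{i\in A,\,i<t}(u_{i,t,c}-\vartheta)\ \Big|\ \theta_{t,c}=\vartheta\Big].$$

By integration by parts, the left side has mean $2\,\mathbb E[\mu_{t,c}\theta_{t,c}]$. Hence

$$\sum_{t,c}\mathbb E[\mu_{t,c}\theta_{t,c}]=\frac12\sum_{i\in A}\mathbb EF_i,\qquad F_i=\sum_{t>i}\sum_c\mu_{t,c}(u_{i,t,c}-\theta_{t,c}).$$

Define $F_i'$ by the same formula, with $\mu$ taken from a run in which hint $i$ is deleted. Given $\theta$, that run is independent of $u_i$. Thus $\mathbb EF'_i=0$ and $\mathbb E|F'_i|\le\sqrt{Td}$.

For a fixed stream and fixed $\theta$, the variable $F_i$ is a function of outputs after session $i$. So $F_i$ and $F'_i$ are $(\epsilon,\delta)$-indistinguishable, and both are bounded by $2Td$ in absolute value. Integrating the privacy inequalities for their positive and negative parts, and then averaging, yields

$$\mathbb EF_i\le\mathbb EF'_i+(e^\epsilon-1)\,\mathbb E|F'_i|+4\delta Td\le2\epsilon\sqrt{Td}+4\delta Td.$$

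Substitute this in (6) and use $\mathbb E|A|=T/n$. ∎

### 7.2 Proofs of the Theorems

*Proof of Theorem 7.1(a).* If $\Gamma=T$, uniform replies suffice. Otherwise $R(1)^2/\epsilon^2<TR(1)$, while $R(T)^2/\epsilon^2\ge R(T)$. The assumptions make $R$ continuous, so some $n$ satisfies

$$\frac TnR(n)=\frac{R(n)^2}{\epsilon^2}\le\Gamma.$$

Run ReGEn with the claimed bound $R(n)$. Its ensemble size obeys $N\ge R(n)/\epsilon^2=T/n$. If $N\le T$, then $R(T/N)\le R(n)$. Every block is a window of a sub-stream, so $\beta\le1/T$. Theorem 6.1 gives regret $O(L^9R(n)^2/\epsilon^2)=O(L^9\Gamma)$. If $N>T$, the bound $N\bar R$ from Section 4.3 gives the same conclusion. ∎

*Proof of Theorem 7.1(b).* Let $n_0$ attain the maximum in $\Gamma$. Use the source with

$$d=1,\qquad s=\frac{\sqrt{\Gamma/T}}{72C_0\ln^2T},\qquad n=\max\Big\{1,\frac{36\epsilon\sqrt T}s\Big\}.$$

First,

$$2C_0s^2\ln^2T\le\Gamma/T\le R(n_0)/n_0.$$

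Second, $2C_0s^2n\ln^2T\le R(n_0)$. For $n=1$ this follows from the previous line. Otherwise the left side equals $\epsilon\sqrt\Gamma$, which is at most $R(n_0)$. Therefore, for all $x\in[1,T]$,

$$2C_0s^2\min\{n,x\}\ln^2T\le R(n_0)\min\{1,x/n_0\}\le R(x).$$

Since $R\ge8\ln T$, Lemma 7.1 shows that the averaging learner has curve $R$. By Lemma 7.2 and $\delta\le\epsilon/\sqrt T$,

$$\mathbb E\,\mathrm{Reg}\ge\frac{s^2T}6-\frac{3s\epsilon T^{3/2}}n\ge\frac{s^2T}{12}=\Omega\Big(\frac\Gamma{\ln^4T}\Big).\qquad∎$$

*Proof of Theorem 7.2.* Take $n=1$, $s=1/2$ and $d=2500T$. By Lemma 7.1, the averaging learner has a constant curve $O(\ln^2T)$, so Theorem 6.1 gives the upper bound. By Lemma 7.2, every private training protocol has expected regret at least

$$\frac T{24}-\frac T2\Big(\frac1{50}+\frac1{50}\Big)\ge\frac T{50}.\qquad∎$$

## 8 Conclusion

A private next-token predictor that learns from its users needs no query budget. Under geometric mixing, the disagreement that uses up an ensemble's privacy also saves enough log-loss to train its replacement. This turns any online learner into a private predictor with roughly squared regret and few forward passes per token. The square cannot be avoided from a regret curve alone, and no comparable general guarantee is possible when models must be published.

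## 9 Limitations

ReGEn needs the true tokens, so it does not remove the budget for a fixed corpus. Its unit of privacy is one session.

The regret bound is in expectation and against a fixed comparator. This covers the best model in hindsight for streams fixed in advance, but not for adaptive streams. Regret is also summed over all users, so savings on an attacker's sessions can offset losses that restarts cause for others.

The lower bounds use single-token sessions and contexts of length polynomial in $T$. They concern learners with a guarantee on a source. We do not know whether the dependence on $R$ can be made nearly linear for learners with a guarantee on every sequence.

Finally, the results are theoretical. ReGEn stores $\tilde O((R+\ell)/\epsilon^2)$ models, and its constants and logarithmic factors are large. Our count of forward passes also ignores the cost of losing a key–value cache when the sampled teachers change.
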